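# Nearly Tight Bit Complexity Bounds for the Separable Convex Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

Higashikubo, Fukushima and Ibaraki find an $\epsilon$-optimal flow for separable convex costs with $K$-Lipschitz derivatives in $O(mn^2\log(mKU/\epsilon))$ arithmetic operations. Here $m$ and $n$ count arcs and nodes, and $U$ bounds the integer capacities. We give an algorithm whose work is nearly linear in both the number of arcs and the number of digits required. Let $C$ bound the slopes of the costs, and let $L=\lceil\log_2(mUC/\epsilon)\rceil$. For arbitrary convex costs, it uses $\tilde O(mL)$ expected bit operations and $\tilde O(mL)$ comparisons of a marginal cost with a number. For algebraic costs of bounded complexity with $O(L)$-bit coefficients, such as polynomials of fixed degree, the whole computation, comparisons included, takes $\tilde O(mL)$ expected bit operations. This matches the length of the output up to logarithmic factors. The same bound holds for smooth, uniformly convex costs that can be evaluated quickly and have polynomially bounded parameters. If the derivatives are merely Lipschitz, and are supplied by an oracle to which each argument is written in full, the worst-case bit complexity is $\tilde\Theta(mL^2)$.

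## 1 INTRODUCTION

Consider a directed graph $G=(N,A)$ with $n$ nodes, none isolated, and $m\ge2$ arcs. Its incidence matrix $E$ has $+1$ at the head and $-1$ at the tail of each arc. We study the problem

$$\mathrm P:\quad\text{minimize}\quad c(x)=\sum_{a\in A}c_a(x_a)\quad\text{subject to}\quad Ex=0,\quad l_a\le x_a\le u_a\ \ (a\in A).$$

Throughout, P is feasible, the bounds are integers of absolute value at most $U$, and each $c_a$ is convex and $C$-Lipschitz on $[l_a,u_a]$, where $U,C\ge1$ are given. We write $g_a(x)\in[-C,C]$ for the derivative of $c_a$, or for any subgradient. A feasible flow is *$\epsilon$-optimal* if its cost exceeds the minimum by at most $\epsilon$. We take $0<\epsilon\le1$ and put

$$L=\lceil\log_2(mUC/\epsilon)\rceil .$$

Bit operations are counted on a random access machine. The notation $\tilde O$ hides powers of the logarithms of $m$, $L$ and the other bit lengths involved.

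Minoux [12, 13] applied capacity scaling to quadratic costs and to integer flows with convex costs. Higashikubo, Fukushima and Ibaraki [8] obtained $\epsilon$-optimal flows in $O(mn^2\log(mKU/\epsilon))$ arithmetic operations when each $g_a$ is $K$-Lipschitz. Other polynomial methods for general convex costs are due to Hochbaum and Shanthikumar [9] and to Karzanov and McCormick [11]. Végh [20] gave a strongly polynomial algorithm for a class that contains the quadratic costs.

For linear integer costs, Chen et al. [6] reached time $m^{1+o(1)}\log U\log C$. They also obtained time $m^{1+o(1)}$ for convex costs supplied with suitable self-concordant barriers, provided that $L$ is polylogarithmic in $m$. Van den Brand et al. [4] made these results deterministic. Recently Wice [22] solved the linear problem in expected time $m\log^{O(1)}(mUC)$.

None of these results gives a bit complexity for convex costs that is nearly linear in $mL$, the length of the answer. Faster solution of the subproblems does not suffice for this, because $L$ rounds of arithmetic on an $L$-bit number per arc already cost order $mL^2$.

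In this paper we prove the following.

* For arbitrary convex costs, $\tilde O(mL)$ expected bit operations and $\tilde O(mL)$ comparisons of marginal costs suffice (Theorem 1). In the unit-cost model of [8], the expected time is $\tilde O(mL)$.
* For the algebraic costs defined in section 3, with $O(L)$-bit coefficients, the comparisons also take only $\tilde O(mL)$ bit operations in total. Kinks and vanishing curvature are allowed. For the smooth costs defined there, the same holds with an extra factor independent of $\epsilon$ (Theorem 2).
* The bound for algebraic costs is optimal up to logarithmic factors. So is the bound $\tilde O(mL^2)$ that results for the costs of [8] when arguments are written in full to a derivative oracle (Theorem 3).

In the setting of [8] one may take $C=1+\max_a|g_a(0)|+KU$. Thus our bounds depend logarithmically on the linear terms of the costs, while the operation count in [8] does not.

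In each iteration of our algorithm, every arc learns one more digit of either its optimal flow or its optimal tension. The subproblems that supply the digits are formed from a few trailing digits, by modular arithmetic.

Several ingredients have precedents. Flows and costs are both scaled in [2]. Fixing and contracting arcs is basic to [16, 19], and is used in [3] to keep numbers short. Low-precision subproblems drive the refinement methods of [7, 21], which maintain their residuals exactly. Our Lemma 2 combines proximity in the spirit of [9] with Minty's alternative between cycles and cuts [14]. Lemma 3 uses the constant-factor progress argument familiar from iterative refinement [1]. Lemma 5 adapts the recursive use of leading digits in fast continued fraction algorithms [18]. The linear flow algorithms of [4, 22] are used as black boxes.

Section 2 describes the algorithm and shows that its digits are correct. Section 3 bounds its complexity, section 4 gives the lower bounds, and section 5 contains some remarks.

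## 2 SUCCESSIVE REFINEMENT OF FLOWS AND TENSIONS

We first modify the network. Let $\rho$ be the largest power of two not exceeding $\epsilon/(mU^2)$. In series with each arc $a$, insert an arc $a'$ with bounds $\pm2U$ and cost $\rho x^2/2$. The new slopes are at most $C$ in absolute value, and the cost of any feasible flow rises by at most $\epsilon/2$. From now on $(N,A)$ denotes the modified network, which has $M=2m$ arcs.

For a potential $\pi$, write $\nabla_a\pi$ for its value at the head of $a$ minus its value at the tail. The *kilter diagram* $\Gamma_a$ is the set of pairs $(x,\theta)$ such that $x$ minimizes $c_a(x)-\theta x$ on $[l_a,u_a]$. It is monotone: any two of its points satisfy $(x-x')(\theta-\theta')\ge0$.

Fix an optimal flow $x^*$ of the modified problem. Its residual network, with one-sided derivatives as lengths, has no negative cycle. Shortest path distances therefore give a potential $\pi^*$ whose tensions $\theta_a^*=\nabla_a\pi^*$ satisfy $(x_a^*,\theta_a^*)\in\Gamma_a$ and $|\theta_a^*|\le MC$ (see [17]). The bounds of $a'$ are inactive, so

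$$x^*_{a'}=x^*_a,\qquad\theta^*_{a'}=\rho x_a^*.\tag{2.1}$$

Let $U_0\ge2U$ and $C_0\ge MC$ be the least such powers of two. Unless stated otherwise, we measure flows in units of $U_0$ and tensions in units of $C_0$. Then $|x^*_a|,|\theta^*_a|\le1$.

**Digits.** Let $R$ be the least power of two with $R\ge32M^3$. At the start of iteration $k=0,1,\dots$, each arc has levels $i_a,j_a\ge0$ with $i_a+j_a=k$. It also has approximations $x_a[i]\in R^{-i}\mathbb Z$ and $\theta_a[j]\in R^{-j}\mathbb Z$ such that

$$|x_a^*-x_a[i]|\le R^{-i}\quad(0\le i\le i_a),\qquad|\theta_a^*-\theta_a[j]|\le R^{-j}\quad(0\le j\le j_a).\tag{2.2}$$

Initially $x_a[0]=\theta_a[0]=0$. The approximations are stored through their *digits* $R^i(x_a[i]-x_a[i-1])$ and $R^j(\theta_a[j]-\theta_a[j-1])$. By (2.2), these are integers of absolute value at most $2R$. We call $(\bar x_a,\bar\theta_a)=(x_a[i_a],\theta_a[j_a])$ the *center* of $a$.

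**Tests.** A point $(x,\theta)$ is *low* for $a$ if some $(x',\theta')\in\Gamma_a$ has $x'\le x$ and $\theta'\ge\theta$. It is *high* if some point of $\Gamma_a$ has $x'\ge x$ and $\theta'\le\theta$. By monotonicity,

$$\begin{aligned}(x,\theta)\text{ low and }x_a^*>x&\ \Longrightarrow\ \theta_a^*\ge\theta,\\ (x,\theta)\text{ high and }x_a^*<x&\ \Longrightarrow\ \theta_a^*\le\theta.\end{aligned}\tag{2.3}$$

Put $\alpha=R^{-i_a-3}$ and $\beta=R^{-j_a-3}$. A *test* on $a$ is specified by two integers $t,s$ with $|t|,|s|\le R^5$, and concerns the point $(x,\theta)=(\bar x_a+t\alpha,\ \bar\theta_a+s\beta)$. It may answer "low" only if $(x+\alpha,\theta-\beta)$ is low, and "high" only if $(x-\alpha,\theta+\beta)$ is high.

One comparison answers a test. The point is high if $x<l_a$ and low if $x>u_a$. Otherwise it is low if $\theta\le g_a(x)$ and high if $\theta\ge g_a(x)$, and an error of $\beta$ in $g_a(x)$ is harmless. The algorithm accesses the costs only through tests.

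**Local problems.** In iteration $k$, let $(i,j)$ be the pair of levels of some arc. Partition $A$ into

$$D=\{a:i_a\ge i+2\},\qquad W=\{a:|i_a-i|\le1\},\qquad F=\{a:i_a\le i-2\}=\{a:j_a\ge j+2\}.$$

Delete $D$, contract $F$, and discard isolated nodes. The resulting graph $H$ has arc set $W$ and at most $2M$ nodes, each a component $S$ of $(N,F)$. Write $E_{Sa}=\sum_{v\in S}E_{va}$. Put $\xi=R^{-i-2}$, $\eta=R^{-j-2}$ and $Z=R^3$. For $a\in W$, the unknown quantities

$$y_a^*=(x_a^*-\bar x_a)/\xi,\qquad\tau_a^*=(\theta_a^*-\bar\theta_a)/\eta$$

lie in $[-Z,Z]$ by (2.2).

For each node $S$ of $H$, define the integer

$$b_S=-\frac1\xi\Big(\sum_{a\in W}E_{Sa}\bar x_a+\sum_{a\in D}E_{Sa}\,x_a[i+2]\Big).\tag{2.4}$$

Extend a spanning forest of $(N,F)$ to a spanning forest $T$ of $(N,F\cup W)$. Take an integer potential $\Pi$ with $\nabla_a\Pi=\theta_a[j+2]/\eta$ on $T\cap F$ and $\nabla_a\Pi=\bar\theta_a/\eta$ on $T\cap W$. Define the integers

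$$\gamma_a=\nabla_a\Pi-\bar\theta_a/\eta\qquad(a\in W).\tag{2.5}$$

Next we replace $\Gamma_a$, for $a\in W$, by a staircase. The ratios $\xi/\alpha$ and $\eta/\beta$ belong to $\{1,R,R^2\}$. Hence, for integers $t,s\in[-Z,Z]$, the point $(\bar x_a+t\xi,\ \bar\theta_a+s\eta)$ can be tested. We call this the test at $[t,s]$. For a given $t$, bisection finds an integer $\sigma_a(t)\in[-Z,Z-1]$ such that

* $\sigma_a(t)=-Z$, or the test at $[t,\sigma_a(t)]$ answers "low"; and
* $\sigma_a(t)+1=Z$, or the test at $[t,\sigma_a(t)+1]$ answers "high".

Since tests are inexact, $\sigma_a$ need not be monotone. Arrange $-Z,\dots,Z$ in a balanced binary search tree. Let $t^-$ and $t^+$ be the nearest smaller and larger ancestors of $t$. Define $s_a(t)$ as $\sigma_a(t)$ clipped to $[s_a(t^-),s_a(t^+)]$, where a missing end is read as $-Z$ or $Z$. Then $s_a$ is nondecreasing. Its values are computed on demand and stored, at a cost of $O(\log^2M)$ tests each.

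The local problem, in integer variables $y_a$ $(a\in W)$, is

$$\begin{aligned}\mathrm P^{(i,j)}:\quad\text{minimize}\quad&\sum_{a\in W}\ \sum_{t=-Z+1}^{y_a}\big(s_a(t)-\gamma_a\big)\\ \text{subject to}\quad&\Big|\sum_{a\in W}E_{Sa}y_a-b_S\Big|\le M\ \text{ for all }S,\qquad|y_a|\le Z.\end{aligned}$$

It becomes an ordinary flow problem when each $S$ is joined to a new root by an arc with cost zero and bounds $\pm M$. By *solving* it we mean finding a feasible $y$ and an integer potential $p$ on $H$ such that $\tau_a=\gamma_a+\nabla_ap$ satisfies

$$s_a(y_a)\le\tau_a\ \text{ if }y_a>-Z,\qquad\tau_a\le s_a(y_a+1)\ \text{ if }y_a<Z.\tag{2.6}$$

Each arc gives two *darts*, $+a$ in its own direction and $-a$ in the opposite one. Put $\Lambda=6M^2$.

* The dart $+a$ is *flat* if $t=y_a+\Lambda+2$ satisfies $t\le Z$ and $s_a(t)\le\tau_a+\Lambda+2$.
* The dart $-a$ is *flat* if $t=y_a-\Lambda-2$ satisfies $t\ge-Z$ and $s_a(t)\ge\tau_a-\Lambda-2$.

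Finally, let $\delta$ be the largest power of two not exceeding $\epsilon/(4mC)$. Let $h$ be the least integer with $R^{-h}\max\{U_0,C_0/\rho\}\le\delta/2$, and put $k_{max}=2h=O(L/\log m)$. We write $\langle z\rangle$ for a multiple of $R$ nearest to $z$.

**Algorithm 1.**

(a) Set $k:=0$. Set all levels and centers to zero.

(b) For each pair $(i,j)$ that occurs as the levels of an arc, solve $\mathrm P^{(i,j)}$. Find the strongly connected components of the digraph formed by the flat darts on the nodes of $H$.

(c) Update each arc $a$ from the local problem with $(i,j)=(i_a,j_a)$. If its ends lie in the same strong component, set $\theta_a[j+1]:=\bar\theta_a+\eta\langle\tau_a\rangle$ and increase $j_a$ by one. Otherwise set $x_a[i+1]:=\bar x_a+\xi\langle y_a\rangle$ and increase $i_a$ by one. Then increase $k$, and return to (b) if $k<k_{max}$.

(d) Return to the original units and network. For each original arc $a$, take the flow estimate of $a'$ if $i_{a'}\ge h$, and otherwise its tension estimate divided by $\rho$. Round it to the nearest $z_a\in\delta\mathbb Z$. Output a feasible flow $x$ of P with $x_a\in\{z_a-\delta,z_a,z_a+\delta\}$ for all $a$.

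The next two lemmas assume that (2.2) holds at the start of the iteration.

**Lemma 1.** (1) *For each node $S$ of $H$, $|\sum_{a\in W}E_{Sa}y_a^*-b_S|\le M$. In particular, $\mathrm P^{(i,j)}$ is feasible.*

(2) *Along a closed walk of at most $M+1$ darts in $H$, the signed sum of $\tau_a^*-\gamma_a$ has absolute value at most $4M^2$.*

(3) *All $|b_S|$ and $|\gamma_a|$ are at most $2MZ$.*

(4) *If $t<y_a^*-1$, then $s_a(t)\le\tau_a^*+2$. If $t>y_a^*+1$, then $s_a(t)\ge\tau_a^*-2$.*

*Proof.* Sum the equations $Ex^*=0$ over $S$. The arcs of $F$ cancel, and $|x_a^*-x_a[i+2]|\le\xi$ on $D$. This gives the inequality in (1). So $y^*$ is a fractional feasible solution, and an integer one exists by total unimodularity.

Put $\psi=\pi^*/\eta-\Pi$, so that $\tau^*_a-\gamma_a=\nabla_a\psi$ for $a\in W$. By (2.2), $|\nabla_a\psi|\le1$ on $T\cap F$ and $|\nabla_a\psi|\le Z$ on $T\cap W$. Hence $\psi$ varies by at most $M$ within a component $S$. The sum in (2) telescopes to at most $M+1$ such variations, which proves (2). Moreover $|\gamma_a|\le|\tau_a^*|+|\nabla_a\psi|\le Z+MZ$, and (1) gives $|b_S|\le MZ+M$. This is (3).

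Suppose $t<y_a^*-1$. If the test at $[t,\sigma_a(t)]$ answers "low", the point with local coordinates $(t+1,\sigma_a(t)-1)$ is low, and (2.3) gives $\sigma_a(t)\le\tau_a^*+1$. This also holds if $\sigma_a(t)=-Z$. In the same way, $t>y_a^*+1$ implies $\sigma_a(t)\ge\tau_a^*-2$. Now

$$\min\{\sigma_a(t),s_a(t^+)\}\le s_a(t)\le\max\{\sigma_a(t),s_a(t^-)\}.$$

Since $t^-<t<t^+$, (4) follows by induction down the search tree. $\square$

**Lemma 2.** *Let $a\in W$. If its ends lie in the same strong component, then $|\tau_a^*-\tau_a|\le R/2$. Otherwise $|y_a^*-y_a|\le R/2$. Consequently step (c) preserves (2.2).*

*Proof.* For the darts $e=\pm a$, put $\Delta y_e=\pm(y_a^*-y_a)$ and $\Delta\tau_e=\pm(\tau_a^*-\tau_a)$. By Lemma 1(1) and the feasibility of $y$, every set $X$ of nodes of $H$ satisfies

$$\Big|\sum_{e\text{ leaving }X}\Delta y_e\Big|\le2M|X|\le4M^2.\tag{2.7}$$

Since $\tau-\gamma$ is a tension on $H$, Lemma 1(2) gives

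$$\Big|\sum_e\Delta\tau_e\Big|\le4M^2\quad\text{along any closed walk of at most }M+1\text{ darts}.\tag{2.8}$$

If $y_a^*>y_a+2$, then (2.6) and Lemma 1(4) give $\tau_a\le s_a(y_a+1)\le\tau_a^*+2$. If $y_a^*<y_a-2$, they give $\tau_a\ge s_a(y_a)\ge\tau_a^*-2$. Thus

$$\Delta y_e>2\ \Longrightarrow\ \Delta\tau_e\ge-2.\tag{2.9}$$

We first show that

$$\text{no dart has both }\Delta y_e>\Lambda\text{ and }\Delta\tau_e>\Lambda.\tag{2.10}$$

Suppose $e=(v,w)$ is such a dart. Let $X$ be the set of nodes reachable from $w$ by darts with $\Delta y>2$. If $v\notin X$, the reverse of $e$ leaves $X$. The sum in (2.7) is then less than $-\Lambda+2M\le-4M^2$, which is impossible. If $v\in X$, a simple path of these darts from $w$ to $v$ closes a walk with $e$. By (2.9), the sum in (2.8) exceeds $\Lambda-2M\ge4M^2$, which is also impossible.

We next show that

$$e\text{ flat}\ \Longrightarrow\ \Delta\tau_e\le\Lambda+4,\qquad e\text{ not flat}\ \Longrightarrow\ \Delta y_e\le\Lambda+4.\tag{2.11}$$

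By symmetry let $e=+a$, and put $t=y_a+\Lambda+2$. Suppose $e$ is flat. If $t>y_a^*+1$, Lemma 1(4) gives $\tau_a^*\le s_a(t)+2\le\tau_a+\Lambda+4$. Otherwise $\Delta y_e>\Lambda$, and (2.10) applies. Now suppose $e$ is not flat and $\Delta y_e>\Lambda+4$. Then $t<y_a^*-1<Z$, so $\tau_a^*\ge s_a(t)-2>\tau_a+\Lambda$. This contradicts (2.10).

If the ends of $a$ lie in the same strong component, each of $\pm a$ closes a walk with a simple path of flat darts. By (2.8) and (2.11), both darts have $\Delta\tau_e\ge-4M^2-M(\Lambda+4)$.

If they do not, then for one end of $a$ the set $X$ reachable by flat darts misses the other end. One dart $e$ of $a$ leaves $X$, and no dart leaving $X$ is flat. By (2.7) and (2.11),

$$-4M^2-M(\Lambda+4)\le\Delta y_e\le\Lambda+4.$$

Both assertions follow from $4M^2+M(\Lambda+4)\le14M^3\le R/2$. Rounding adds at most $R/2$, so the new approximation has error at most $R\eta=R^{-j-1}$ or $R\xi=R^{-i-1}$. It lies on the required grid. $\square$

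## 3 BIT COMPLEXITY OF THE $\epsilon$-APPROXIMATION ALGORITHM

We use the following results. A linear minimum cost flow problem with $q$ arcs, $O(q)$ nodes, and integer data bounded by $q^{O(1)}$ can be solved exactly, with an integer flow,

* in $q\log^{O(1)}q$ expected time, by an algorithm that is always correct [22, Theorem 2.1], and
* in $q^{1+o(1)}$ deterministic time [4, Theorem 1.1].

Both algorithms use words of polylogarithmic length, so the bounds also hold for bit operations. A *flow call* means one such computation with $q=O(M\log M)$.

**Lemma 3.** *Given the numbers $b_S$ and $\gamma_a$, step (b) requires $O(\log M)$ flow calls, $O(M\log^4M)$ tests and $\tilde O(M)$ other bit operations.*

*Proof.* Each arc belongs to at most three sets $W$. The disjoint union of the local problems is therefore one convex flow problem with $O(M)$ arcs. Its demands, bounds and slopes are integers bounded by $M^{O(1)}$. One flow call finds a feasible integer flow $y$.

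For a dart $e$, let $r_e$ be its residual capacity, and let $w_e(t)$ be the cost of the $t$th further unit sent along it. Put

$$\hat w_e(t)=w_e\big(\min\{2^{\lceil\log_2t\rceil},r_e\}\big),\qquad\text{so that}\qquad w_e(t)\le\hat w_e(t)\le w_e(\min\{2t-1,r_e\}).$$

The costs $\hat w_e$ are represented by $O(\log M)$ parallel linear arcs. Hence one flow call finds an integer circulation of least $\hat w$-cost.

Let $y+z$ be an optimal integer flow, and let $\Phi$ be the optimality gap of $y$. On a dart with $z_e>0$, the $\hat w$-cost of $z_e/2$ is

$$\int_0^{z_e/2}\hat w_e(\lceil\nu\rceil)\,d\nu\le\int_0^{z_e/2}w_e(\lceil2\nu\rceil)\,d\nu=\frac12\sum_{t=1}^{z_e}w_e(t).$$

So the circulation found has $\hat w$-cost at most $-\Phi/2$. Adding it to $y$ changes the true cost by no more than this. Indeed $w\le\hat w$, and by convexity, canceling units on opposite darts does not raise the cost. The gap is an integer bounded by $M^{O(1)}$, so it vanishes after $O(\log M)$ repetitions.

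The residual darts with lengths $w_e(1)$ now contain no negative cycle. Add a source joined to all nodes by arcs of length zero. The distances $p$ from it satisfy (2.6). To find them, make one flow call that sends a unit from the source to every node, with capacities equal to the number of nodes. Its optimal value is the sum of the distances. Hence every arc carrying flow is tight, and a search through these arcs yields $p$.

In all, $O(M\log^2M)$ values of the staircases are needed. Strong components take linear time. $\square$

The definitions (2.4) and (2.5) involve long numbers and the whole network. The next lemma shows that neither has to be read.

**Lemma 4.** *The graphs $H$ and the numbers $b_S,\gamma_a$ of all iterations can be computed with $\tilde O(mL)$ bit operations in total.*

*Proof.* Put $Q=R^4>4MZ$. By Lemma 1(3), it suffices to compute $b_S$ and $\gamma_a$ modulo $Q$. The integer $X_a[i]=R^ix_a[i]$ equals $RX_a[i-1]$ plus a digit. So its residue is found with $O(1)$ operations on short numbers, as is that of $\Theta_a[j]=R^j\theta_a[j]$.

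For each $i\le k_{max}$, maintain the graph on $N$ with arc set $\{a:i_a\le i-2\}$, and give node $v$ the weight

$$\sum_{a:\ i_a\ge i+2}E_{va}X_a[i+2]\pmod Q.$$

When $i_a$ rises to $i'$, arc $a$ is deleted from graph $i'+1$, and at most two weights change in graph $i'-2$. Nothing else changes. The deterministic structure of [10] maintains a spanning forest under deletions in $O(\log^2M)$ amortized time. It keeps each tree as a balanced search tree on an Euler tour. By storing subtree sums, we can change a weight or read the total weight of a component in polylogarithmic time. This total is the contribution of $D$ to $-b_S$. The contribution of $W$ is added directly.

For each $j\le k_{max}$, maintain a spanning forest of the growing arc set $\{a:j_a\ge j+2\}$. Each node stores the name of its tree and a residue $\lambda(v)$, with $\nabla_a\lambda\equiv\Theta_a[j+2]$ on the forest arcs. When $j_a$ rises to $j'$, arc $a$ enters set $j'-2$. If it joins two trees, rename the smaller one and add a suitable constant to its residues. This costs $O(M\log M)$ steps in total for each $j$.

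The names of the trees give $H$ in $\tilde O(|W|)$ time. For $a\in W$, put $\phi_a\equiv\bar\theta_a/\eta-\nabla_a\lambda$. Choose a spanning forest of $H$, and residues $\mu(S)$ with $\nabla_a\mu\equiv\phi_a$ on it. Then $\lambda+\mu$ is a valid choice of $\Pi$ modulo $Q$, so $\gamma_a\equiv\nabla_a\mu-\phi_a$.

There are $O(k_{max})$ structures, each with initialization and update cost $\tilde O(M)$. The queries cost $\tilde O(M)$ per iteration. $\square$

We now turn to the tests. The center of an arc has up to $\Theta(L)$ bits, so even a cubic cost cannot be evaluated afresh at each test.

**Lemma 5.** *Fix a constant $d$ and an arc. Suppose that at most $d$ nonzero integer polynomials $f(x,\theta)$ are given, of degree at most $d$ and with $B$-bit coefficients. With $\tilde O(L+B)$ bit operations over the whole run, and $\tilde O(1)$ more per test, one can do the following. For a test point $(x,\theta)$, find the exact signs of all the polynomials at one point $(x',\theta')$ where none vanishes, with $|x'-x|\le\alpha/2$ and $|\theta'-\theta|\le\beta/2$.*

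*Proof.* Let $\|f\|$ be the sum of the absolute values of the coefficients. With the center and levels of iteration $k$, put

$$f^{(k)}(t,s)=f(\bar x_a+R^{-i_a}t,\ \bar\theta_a+R^{-j_a}s).$$

Call $\tilde f$ an *$\omega$-approximation* of $f$ if $\|\tilde f-\lambda f\|\le R^{-\omega}\|\lambda f\|$ for some $\lambda>0$. We need two facts.

First, $f^{(k+1)}$ arises from $f^{(k)}$ by substituting $(e+t)/R$ for $t$, or $(e+s)/R$ for $s$, where $e$ is the new digit. This linear map multiplies norms by at most $3^d$, and its inverse by at most $(3R)^d$. As $9R\le R^2$, applying $w$ such substitutions to an $\omega$-approximation of $f^{(k)}$ gives an $(\omega-2dw)$-approximation of $f^{(k+w)}$.

Second, for $\omega\ge1$, scaling by a power of two and rounding turns an $\omega$-approximation into an $(\omega-1)$-approximation with integer coefficients of $O(\omega\log R)$ bits.

Let $\omega_0$ be a constant chosen below, and put $\omega_{\ell+1}=\omega_\ell+2d\,2^\ell+1$. Then $\omega_\ell=O(2^\ell)$. Let $k_\ell$ be the largest multiple of $2^\ell$ not exceeding $k$. For each $\ell$ up to the first with $2^\ell>k_{max}$, keep an $\omega_\ell$-approximation $f_\ell$ of $f^{(k_\ell)}$ with $O(2^\ell\log R)$-bit coefficients. The top one is obtained once from $f$.

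The others are computed initially and whenever $k_\ell$ changes, in decreasing order of $\ell$. To obtain $f_\ell$, apply to $f_{\ell+1}$ the $k_\ell-k_{\ell+1}\le2^\ell$ intervening substitutions, and round. Their composition has the form

$$t\mapsto(e_1+t)/R^{w_1},\qquad s\mapsto(e_2+s)/R^{w_2},$$

where $e_1,e_2$ are assembled from at most $2^\ell$ digits. With fast multiplication this costs $\tilde O(2^\ell)$ bit operations. It happens once in $2^\ell$ iterations, so the total over all $\ell$ is $\tilde O(L)$. In particular, an $\omega_0$-approximation $f_0$ of the current $f^{(k)}$ is always available.

In the coordinates of $f^{(k)}$, a test point $(t_0,s_0)$ has $|t_0|,|s_0|\le R^2$. Put $\zeta=R^{-3}/(2d^2)$, and consider the grid of points

$$(t_0+\zeta\nu_1,\ s_0+\zeta\nu_2),\qquad\nu_1,\nu_2\in\{0,\dots,d^2\}.$$

All of them are within the required distance. Let $\Psi$ be the product of the normalized polynomials $f^{(k)}/\|f^{(k)}\|$. It has degree at most $d^2$, and by compactness $\|\Psi\|$ is at least a positive constant depending only on $d$.

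As a polynomial in $(\nu_1,\nu_2)$, $\Psi$ has norm at least $R^{-O(1)}$, because the inverse change of variables has coefficients bounded by $R^{O(1)}$. The maximum absolute value on $\{0,\dots,d^2\}^2$ is a norm on polynomials of degree at most $d^2$. Hence $|\Psi|\ge R^{-O(1)}$ at some grid point. On the grid each factor has absolute value at most $(2R^2)^d$. So at that point every factor has absolute value at least $R^{-\chi}$, for a constant $\chi=\chi(d)$.

Choose $\omega_0$ so large that $f_0/\|f_0\|$ gives each factor on the grid within $R^{-\chi}/3$. Take the grid point at which the smallest computed absolute value is largest. That value is at least $2R^{-\chi}/3$, so all computed signs there are correct and nonzero. Only $O(1)$ operations on $O(\log R)$-bit numbers are needed. $\square$

**Theorem 1.** *For any feasible instance of P with convex $C$-Lipschitz costs, Algorithm 1 finds an $\epsilon$-optimal flow with $O(mL\log^3m)$ tests and $\tilde O(mL)$ expected further bit operations. In particular:*

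(1) *If arithmetic operations and evaluations of $g_a$ have unit cost, the expected time is $\tilde O(mL)$.*

(2) *If an oracle returns $g_a(x)$ to a requested precision at an argument written in full, the expected number of bit operations, including all communication with the oracle, is $\tilde O(mL^2)$.*

*The algorithm is deterministic if an extra factor $m^{o(1)}$ in the time is allowed.*

*Proof.* By Lemma 2, (2.2) holds throughout. At the end, each arc $a'$ has $i_{a'}\ge h$ or $j_{a'}\ge h$. By (2.1) and the choice of $h$, the estimate in step (d) is within $\delta/2$ of $x_a^*$ in the original units. Hence $|z_a-x_a^*|\le\delta$.

In the variables $(x_a-z_a)/\delta$, step (d) asks for a flow with integer bounds in $[-1,1]$ and integer demands $-Ez/\delta$. The flow $x^*$ gives a fractional solution. So the demands have absolute value at most $m$, and one flow call finds an integer solution. The output $x$ is exactly feasible and satisfies $|x_a-x_a^*|\le2\delta$. Writing $c_{\min}$ for the optimal value of P, we obtain

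$$c(x)\le c(x^*)+2\delta mC\le(c_{\min}+\epsilon/2)+\epsilon/2.$$

There are $O(L/\log m)$ iterations. By Lemmas 3 and 4, they use $O(L)$ flow calls, $O(mL\log^3m)$ tests and $\tilde O(mL)$ other bit operations. Step (c) only records a digit for each arc. Step (d) converts $O(m)$ digit strings to binary and makes $O(m)$ operations on $O(L)$-bit numbers. Tests on an added arc $a'$ are answered by Lemma 5, applied to $\theta-\rho x$ and $x\pm2U$ after a change of units.

Each remaining test needs at most one value of $g_a$, at an $O(L)$-bit argument and to $O(L)$ bits of precision. This gives (1) and (2). Randomness occurs only in the flow calls, where [4] can replace [22]. $\square$

We now define two classes of costs for which the tests are cheap. Fix a constant $d$. Both definitions use the original units.

A cost is **algebraic with $B$-bit coefficients** if it is given by at most $d$ polynomials as in Lemma 5, together with a table. At any point where none of the polynomials vanishes, the table must correctly declare the point low or high from their signs. For suitable $d$, this includes convex piecewise polynomial and piecewise rational costs with rational data, bounded degree and boundedly many pieces. For these, use the vertical lines at the bounds and breakpoints, and the polynomials $q(x)$ and $q(x)\theta-p(x)$ for each piece with derivative $p/q$. The class also includes the powers $wx^r$ on $x\ge0$, with rational $w>0$ and fixed rational $r\ge1$.

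A cost is **smooth with parameter $\kappa\ge1$** if $g_a$ is $d+1$ times differentiable and

$$|g_a^{(d+1)}(x)|\le\kappa,\qquad g_a(y)-g_a(x)\ge(y-x)^d/\kappa\qquad(l_a\le x\le y\le u_a).\tag{3.1}$$

With $L_0=\lceil\log_2(mUC\kappa)\rceil$, we also require that for $p\ge L_0$ one can evaluate $g_a$ at a $p$-bit argument, to error $2^{-p}$, in $\tilde O(p)$ bit operations. Every nonaffine convex function that is analytic on $[l_a,u_a]$ satisfies (3.1) for some $d$ and $\kappa$, since its second derivative has finitely many zeros, each of finite order. Fast evaluation of the elementary functions is provided by [5].

**Theorem 2.** *Fix $d$, and let P be feasible with convex $C$-Lipschitz costs. The expected number of bit operations needed by Algorithm 1, including all evaluation of the costs, is*

(1) *$\tilde O(m(L+B))$ if every cost is algebraic with $B$-bit coefficients;*

(2) *$\tilde O(m(LL_0+B))$ if every cost is either of that kind or smooth with parameter $\kappa$.*

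*The bound in (2) is $\tilde O(m(L+B))$ when $U,C,\kappa\le m^{O(1)}$. Both bounds hold deterministically with an extra factor $m^{o(1)}$.*

*Proof.* The change of units adds $O(L)$ bits to the coefficients of an algebraic cost. Lemma 5 and the table classify a point $(x',\theta')$ near the test point. If it is low, so is $(x+\alpha,\theta-\beta)$. If it is high, so is $(x-\alpha,\theta+\beta)$. This answers the test, and Theorem 1 gives (1).

Now consider a smooth arc. After the change of units, (3.1) holds with a parameter $\kappa'=2^{O(L_0)}$. For $x\in[l_a,u_a]$ and $\nu>0$, it follows that

$$\begin{aligned}\theta\le g_a(x)+\nu^d/\kappa'&\ \Longrightarrow\ (x+\nu,\theta)\text{ is low},\\ \theta\ge g_a(x)-\nu^d/\kappa'&\ \Longrightarrow\ (x-\nu,\theta)\text{ is high}.\end{aligned}\tag{3.2}$$

The conclusions are automatic if $x+\nu>u_a$ or $x-\nu<l_a$, respectively.

Let $i_0$ be a sufficiently large constant multiple of $L_0/\log R$. While $i_a<i_0$, we answer a test with $x\in[l_a,u_a]$ by computing $g_a(x)-\theta$ to error $\alpha^d/\kappa'=2^{-O(L_0)}$ and applying (3.2) with $\nu=\alpha$. Here $x$ has $O(L_0)$ bits, and only the leading $O(L_0)$ bits of $\theta$ are needed. So each such test costs $\tilde O(L_0)$.

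From level $i_0$ onward we proceed in stages. A stage that begins with $i_a=i$ lasts as long as $i_a\le(1+\frac1{2d})i$. There are $O(\log L)$ stages. All later test points, and their perturbations in Lemma 5, have abscissas within $2R^{2-i}$ of $x_a[i]$. Let $I$ be the intersection of this interval with $[l_a,u_a]$. If $I$ has no interior, the signs of $x'-l_a$ and $x'-u_a$ answer all tests.

Otherwise, choose $d+1$ distinct nodes at fixed dyadic fractions of the length of $I$. Evaluate $g_a$ there to error $R^{-(d+1)i}$, and let $p$ be the interpolating polynomial. By (3.1) and the interpolation remainder formula,

$$|p(x)-g_a(x)|=O\big(\kappa'R^{(d+1)(3-i)}\big)\qquad(x\in I).$$

During the stage, $(\alpha/2)^d\ge2^{-d}R^{-3d-(d+1/2)i}$. The interpolation error is therefore at most $(\alpha/2)^d/\kappa'$ as soon as $R^{i/2}\ge\kappa'^2R^{O(1)}$. The choice of $i_0$ ensures this.

Apply Lemma 5 to $\theta-p(x)$, $x-l_a$ and $x-u_a$, with denominators cleared. Their signs at $(x',\theta')$ answer the test, by (3.2) with $\nu=\alpha/2$. At the start of each stage we rebuild the structure of Lemma 5 and replay the earlier digits. The coefficients have $O(L+L_0)$ bits, so a stage costs $\tilde O(L+L_0)$, plus $\tilde O(1)$ per test. Summing over the arcs and the $\tilde O(mL)$ tests gives (2). $\square$

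## 4 LOWER BOUNDS

We show that Theorem 2(1) and Theorem 1(2) are optimal up to logarithmic factors. The second part uses the nested interval construction that is standard in oracle complexity [15], and also accounts for the length of the queries.

**Theorem 3.** *Let $r\ge\log_2m$ be an even integer, and take $U=C=1$ and $\epsilon=16^{-r}/8$, so that $L=\Theta(r)$. Consider algorithms, possibly randomized, that always return an $\epsilon$-optimal flow.*

(1) *On some instance with quadratic costs and $O(L)$-bit coefficients, the output has $\Omega(mL)$ bits.*

(2) *Suppose the costs are accessible only through an oracle that returns $g_a(x)$ exactly, each argument being written in full in binary. On some instance with $3$-Lipschitz derivatives, the expected total length of the arguments is $\Omega(mL^2)$.*

*Proof.* Take $m$ loops with bounds $[0,1]$.

For (1), let $c_a(x)=(x-z_a)^2/2$, where $z_a\in[0,1]$ is a multiple of $2^{-r}$. An $\epsilon$-optimal flow has $|x_a-z_a|\le4^{-r}/2$, so it determines $z$. Thus more than $2^{mr}$ instances require pairwise different outputs.

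For (2), choose intervals $J_0\supset J_1\supset\dots\supset J_r$ independently for each arc. Here $J_0=[0,1]$, and $J_{t+1}$ is the second or third quarter of $J_t$, with equal probability. Let $g_a$ equal $-4^{-t}$ at the left end of $J_t$ and $4^{-t}$ at its right end, and interpolate linearly. All slopes of $g_a$ lie in $[3/2,3]$, and its zero is the midpoint $x_a^*$ of $J_r$. Since

$$c_a(x)-c_a(x_a^*)\ge\tfrac34(x-x_a^*)^2,$$

an $\epsilon$-optimal flow lies in the interior of $J_r$ on every arc.

Strengthen the oracle so that a query $x$ reveals $J_{t+1}$ for every $t<r$ with $x$ in the interior of $J_t$. This information determines $g_a(x)$. Given all earlier answers, the unrevealed choices remain independent and uniform. A query therefore reveals at least $s$ new intervals with probability at most $2^{1-s}$, and so at most two in expectation.

An algorithm that is always correct must reveal all the intervals, since otherwise two instances consistent with its answers have no common solution. The $mr/2$ intervals with index above $r/2$ are revealed only by queries interior to the corresponding $J_{r/2}$. Summing conditional expectations, the expected number of such queries is at least $mr/4$. The ends of $J_{r/2}$ are consecutive multiples of $2^{-r}$, so each such query has more than $r$ binary places. The expected total length is thus at least $mr^2/4$ on the random instance, and hence on some fixed instance. $\square$

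## 5 CONCLUDING REMARKS

For algebraic costs of bounded complexity with $O(L)$-bit coefficients, an $\epsilon$-optimal flow can be found in nearly the time needed, in the worst case, to write it down. This class contains the cubic costs used in the experiments of [8].

For the whole class considered in [8], the bit complexity with a derivative oracle is $\tilde\Theta(mL^2)$. By Theorem 1, all but $\tilde O(mL)$ of this is spent on communication with the oracle. The functions in Theorem 3(2) satisfy the growth condition in (3.1) with $d=1$. So, for costs accessed by evaluation, the bound on $g_a''$ in that condition cannot be replaced by Lipschitz continuity of $g_a$.

The hidden logarithmic factors include those of the linear flow algorithm, and the constants in Theorem 2 depend on $d$. We have not implemented the method and make no claim about its speed in practice. It remains open whether the factor $L_0$ in Theorem 2(2) can be removed.

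## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression. arXiv:1901.06764 (2019).

[2] R. Ahuja, A. Goldberg, J. Orlin, and R. Tarjan, Finding minimum-cost flows by double scaling. *Math. Prog.* **53** (1992) 243–266.

[3] R. Becker, A. Karrenbauer, and K. Mehlhorn, An integer interior point method for min-cost flow using arc contractions and deletions. arXiv:1612.04689 (2016).

[4] J. van den Brand, L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629 (2023).

[5] R. Brent, Fast multiple-precision evaluation of elementary functions. *J. Assoc. Computing Machinery* **23** (1976) 242–251.

[6] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671 (2022).

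[7] A. Gleixner, D. Steffy, and K. Wolter, Iterative refinement for linear programming. *INFORMS J. Comput.* **28** (2016) 449–464.

[8] M. Higashikubo, M. Fukushima, and T. Ibaraki, A polynomial approximation algorithm for the separable convex cost flow problem.

[9] D. Hochbaum and J. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. Assoc. Computing Machinery* **37** (1990) 843–862.

[10] J. Holm, K. de Lichtenberg, and M. Thorup, Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. Assoc. Computing Machinery* **48** (2001) 723–760.

[11] A. Karzanov and S. McCormick, Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM J. Comput.* **26** (1997) 1245–1275.

[12] M. Minoux, A polynomial algorithm for minimum quadratic cost flow problems. *Eur. J. Operational Res.* **18** (1984) 377–387.

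[13] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially. *Math. Prog. Study* **26** (1986) 237–239.

[14] G. Minty, Monotone networks. *Proc. Roy. Soc. London Ser. A* **257** (1960) 194–212.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York (1983).

[16] J. Orlin, A faster strongly polynomial minimum cost flow algorithm. *Operations Res.* **41** (1993) 338–350.

[17] R. Rockafellar, *Network Flows and Monotropic Optimization*, John Wiley, New York (1984).

[18] A. Schönhage, Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica* **1** (1971) 139–144.

[19] É. Tardos, A strongly polynomial minimum cost circulation algorithm. *Combinatorica* **5** (1985) 247–255.

[20] L. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.* **45** (2016) 1729–1761.

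[21] T. Weber, S. Sager, and A. Gleixner, Solving quadratic programs to high precision using scaled iterative refinement. arXiv:1803.07178 (2018).

[22] A. Wice, Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496 (2026).
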